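# Minimax almost complete rates in the functional single index expectile model for spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a conditional expectile, at a fixed curve and level, in a functional single index model with known index. The data form a stationary field on $\mathbb Z^N$ whose cardinality-weighted strong mixing coefficients decay like $d^{-N\beta}$. We assume a Hölder condition, a conditional moment of order $p$, a conditional cross-moment bound, and a joint small-ball bound with parameter $a\ge1$. Chikr Elmezouar et al. gave an almost complete rate for the kernel estimator when $p>4$, under series conditions linking the bandwidth to the moments and the mixing rate. We show that a median of kernel estimators over spatial blocks has this rate, without the series conditions, whenever $p>2$ and $\beta\ge1+\max\{a,p/(p-2)\}$. This bound on $\beta$ is sharp in the minimax sense. For polynomial small-ball probabilities, we then determine the minimax almost complete exponent for all $p>1$, $a\ge1$ and $\beta>1$. Outside explicit critical cases, we also determine the logarithmic factors. If $\beta\le1$, no estimator is almost completely consistent uniformly over the model.

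**Keywords:** functional spatial data; complete convergence (a.co.); expectile; functional index; median of blocks; minimax rate

**Mathematics Subject Classification:** 62G08, 62G20, 62M40, 62R10

## 1. Introduction

Curves recorded at dependent locations arise in finance, climatology and imaging. Their tail risk can be described by the expectiles of [2], and the functional single index regression (FSIR) structure of [3] reduces the covariate to one projection. Such data are often heavy-tailed, and their dependence may fade slowly. It is therefore useful to know exactly what these two features cost.

Kernel expectile regression for functional data was studied in [4] under independence, in [5] for mixing series and in [6] for random fields. The authors of [1] treated random fields under the FSIR structure. Their main theorem gives the almost complete rate
$$h^k+\sqrt{\log\widehat{\mathbf n}/(\widehat{\mathbf n}\,\phi(h))},\tag{1.1}$$
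where $\widehat{\mathbf n}$ is the sample size, $h$ the bandwidth, $k$ the smoothness and $\phi$ the small-ball probability. They require more than four moments and a group of series conditions, their (H5). Later work covers the expectile shortfall [7], local linear regression for mixing series with all moments finite [8], and spatial nearest neighbours with sub-Gaussian errors [9]. These results are upper bounds for particular estimators.

A second line of work concerns the median-of-means principle [10]. Its optimality for independent data was established in [11] for means and in [12] for nonparametric regression with finite variance. The latter is the closest predecessor of our estimator. Upper bounds for mixing sequences appear in [13,14].

The aim of this paper is to find the best almost complete rate in the model of [1], among all estimators. Theorem 1 obtains (1.1) for $p>2$ without (H5), under a sharp mixing condition. It uses a median of block estimators, because the original estimator fails under these hypotheses. Theorem 2 gives the minimax exponent for polynomial small-ball probabilities, including the cases where (1.1) is impossible. It has two regimes. One is governed by independent noise or local clusters. The other is governed by rare regions as large as the observation window, and involves the exponent $(2\beta+1)/(\beta+1)$. We know of no earlier occurrence of this exponent.

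Section 2 introduces the model and the estimator. Section 3 states the results, Section 4 discusses them and Section 5 concludes. The proofs are in the Appendix.

## 2. Materials and methods

### 2.1. Spatio-functional framework

Let $(\mathcal X_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space. We observe it on $\prod_j\{1,\dots,n_j\}$ and put $\widehat{\mathbf n}=\prod_jn_j$. As in [1], all limits and series in $\mathbf n$ are taken over a sector $\max_jn_j\le C_*\min_jn_j$, with $C_*>1$ fixed. In particular, $\sum_{\mathbf n}\widehat{\mathbf n}^{-b}<\infty$ if and only if $b>1$.

We write $Z_{\mathbf n}=O_{a.co.}(\epsilon_{\mathbf n})$ if $\sum_{\mathbf n}\Pr(|Z_{\mathbf n}|>C\epsilon_{\mathbf n})<\infty$ for some $C$.

Let $\mathcal B(E)$ be the $\sigma$-field generated by the sites of $E$, and let $d$ be the sup-norm distance. Put $\alpha(\mathcal A,\mathcal A')=\sup_{A\in\mathcal A,A'\in\mathcal A'}|\Pr(A\cap A')-\Pr(A)\Pr(A')|$. Following [1,15], we use the condition
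$$\alpha(\mathcal B(E),\mathcal B(E'))\le L\min(|E|,|E'|)\,d(E,E')^{-N\beta}\tag{2.1}$$
for all finite disjoint sets $E,E'$.

### 2.2. The FSIR structure of the spatial expectile

Fix a known index $\theta\ne0$, a curve $\mathfrak z$ and a level $q\in(0,1)$. Put
$$U_{\mathbf i}=\langle\mathcal X_{\mathbf i}-\mathfrak z,\theta\rangle,\qquad\phi(h)=\Pr(|U|\le h),\qquad\psi(u)=qu_+-(1-q)u_-.$$
The conditional expectile $\xi(U)$ is the root of $t\mapsto\mathbb E[\psi(Y-t)\mid U]$. Our target $\xi=\xi_q(\theta,\mathfrak z)$ is its value at $U=0$.

Let $M=M_0^N$ for an integer $M_0\ge1$. Let $\ell$ be the largest power of two with $2M_0\ell\le\min_jn_j$. The *blocks* are the $M$ cubes
$$2\ell\mathbf j+\{1,\dots,\ell\}^N,\qquad\mathbf j\in\{0,\dots,M_0-1\}^N.$$
They are more than $\ell$ apart, and each has $m=\ell^N\asymp\widehat{\mathbf n}/M$ sites.

Take a kernel with $c_K\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]}$, $c_K>0$, and put $K_{\mathbf i}=K(|U_{\mathbf i}|/h)$. For $T\in[1,\infty]$, let $Y^T=\max(-T,\min(Y,T))$. On a block $B$, define $\widehat\xi_B$ as the root of
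$$t\mapsto\frac1m\sum_{\mathbf i\in B}K_{\mathbf i}\,\psi(Y_{\mathbf i}^T-t),\tag{2.2}$$
or as $0$ if all the weights vanish. For $T=\infty$, this is the kernel estimator of [1] computed on $B$. Our estimator $\widetilde\xi$ is a median of the $M$ values $\widehat\xi_B$.

The *logarithmic choice* of $M$ is the smallest $N$th power that is at least $8\log_2\widehat{\mathbf n}$.

## 3. Results

Fix $p>1$, $a\ge1$, $k>0$, $\beta>0$ and $L\ge1$. We use the following conditions.

**(A1)** The field satisfies (2.1).

**(A2)** $\phi(h)>0$ for all $h>0$, and $\mathbb E[|Y|^p\mid U]\le L$.

**(A3)** For $\mathbf i\ne\mathbf j$ and $0<h\le1$,
$$\mathbb E[|Y_{\mathbf i}Y_{\mathbf j}|\mid U_{\mathbf i},U_{\mathbf j}]\le L,\qquad\Pr(|U_{\mathbf i}|\le h,|U_{\mathbf j}|\le h)\le L\phi(h)^{1+1/a}.$$

**(A4)** $|\xi(U)-\xi|\le L|U|^k$ almost surely on $\{|U|\le1\}$.

Throughout, $c,C>0$ depend only on the fixed parameters and may change from line to line.

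### 3.1. Comments on the assumptions

Conditions (A2) and (A3) correspond to (H1) and (H2) of [1], with $p>1$ in place of $p>4$. The upper bounds use the second part of (A3) only at the chosen bandwidth. Their (H4) implies (A4) with $k=\min(k_1,k_2)$, since the slopes of $\psi$ are at least $\min(q,1-q)$.

The condition $\sum i^\delta\varphi(i)<\infty$ on the mixing function in [1] implies (A1) with $\beta=(\delta+1)/N$. Their (H5) forces $\delta>4N$, so $\beta>1+p/(p-2)$ in their setting. Theorem 1 also needs $\beta\ge a+1$. For $N=1$, this follows from their condition $a<\delta/N$. For $N\ge2$, it follows from the convergence of $\sum\|\mathbf i\|^{Na}\varphi^{1-2/p}(\|\mathbf i\|)$, which their proof uses although their hypotheses do not list it. Corollary 1 shows that we cannot omit it.

**Theorem 1.** *Assume (A1)–(A4), with*
$$p>2,\qquad\beta\ge1+\max\Big\{a,\frac p{p-2}\Big\}.\tag{3.1}$$
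*Take $T=\infty$ and the logarithmic choice of $M$. For every bandwidth such that $h_{\mathbf n}\to0$ and $\widehat{\mathbf n}\phi(h_{\mathbf n})/\log\widehat{\mathbf n}\to\infty$,*
$$\widetilde\xi-\xi=O_{a.co.}\Bigg(h_{\mathbf n}^k+\sqrt{\frac{\log\widehat{\mathbf n}}{\widehat{\mathbf n}\,\phi(h_{\mathbf n})}}\Bigg).$$

For the minimax problem, fix $\tau>0$. Let $\mathcal P$ be the class of fields satisfying (A1)–(A4) and $L^{-1}h^\tau\le\phi(h)\le Lh^\tau$ for $0<h\le1$. In statements about $\mathcal P$, we take $L$ larger than a constant depending on the other parameters. Call $(\epsilon_{\mathbf n})$ *attainable* if, for some estimators $\check\xi_{\mathbf n}$ and some constant $C'$,
$$\sum_{\mathbf n}\sup_{P\in\mathcal P}P(|\check\xi_{\mathbf n}-\xi|>C'\epsilon_{\mathbf n})<\infty.$$
Put
$$\nu=\frac\tau k,\quad p'=\frac p{p-1},\quad\rho=\Big(1-\frac2p\Big)_+,\quad\gamma=\frac{2\beta+1}{\beta+1},\quad\kappa=\max(p',\gamma),$$
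$$e(x)=\frac{\nu+x}\beta-\max\Big\{\frac\nu a,\ \min(\nu,x),\ \rho x\Big\},$$
$$s_1=\nu+2+\max\Big\{0,\ p'-2,\ \max_{0\le x\le p'}e(x)\Big\},\qquad s_2=\nu+\kappa.$$

**Theorem 2.** *Let $p>1$, $a\ge1$ and $k,\tau>0$. In (i)–(iii), let $\beta>1$.*

*(i) The rate $\widehat{\mathbf n}^{-r}$, $r>0$, is attainable if and only if*
$$r<\min\Big\{\frac1{s_1},\ \frac{\beta-1}{s_2}\Big\}.$$

*(ii) Suppose that $s_2<(\beta-1)s_1$, which always holds for $\beta>2$. Suppose also that $e$ is constant on no subinterval of $[0,p']$, which always holds for $\beta\rho\ne1$. Then $(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/s_1}$ is attainable, and no rate of smaller order is.*

*(iii) Suppose that $s_2>(\beta-1)s_1$ and $p\ne2+1/\beta$. Let $\epsilon_{\mathbf n}\to0$ be positive and eventually a nonincreasing function of $\widehat{\mathbf n}$. Then $(\epsilon_{\mathbf n})$ is attainable if and only if*
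$$\sum_{\mathbf n}\widehat{\mathbf n}^{-\beta}\epsilon_{\mathbf n}^{-s_2}<\infty.$$

*(iv) If $\beta\le1$, no rate tending to zero is attainable.*

*The attainable rates in (i)–(iii) are attained by $\widetilde\xi$, with $h,T,M$ chosen in terms of the parameters and the rate.*

**Corollary 1.** *Let $p>2$, $\nu\le(p-2)/(p-1)$ and $\beta<1+\max\{a,p/(p-2)\}$. Then $(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/(\nu+2)}$, the rate (1.1) at its best bandwidth, is not attainable.*

These statements follow from two finite-sample bounds.

**Proposition 3.1.** *Assume (A1)–(A4) with $\beta>1$, and let $0<h,\epsilon\le c$. Put $\phi=\phi(h)$, $T_\epsilon=\epsilon^{-1/(p-1)}$, $u_j=j^{-\beta}/\phi$ and*
$$V=\epsilon^{-(p'-2)_+}+\sum_{1\le j\le(\phi\epsilon^{p'})^{-1/\beta}}\min\{\phi^{1/a},\ \phi+u_j,\ u_j^\rho\}.\tag{3.2}$$
*Suppose that $\eta:=(V/(m\phi\epsilon^2))^{1/2}\le1$. Then $\Pr(|\widetilde\xi-\xi|>C(h^k+\epsilon))$ is at most:*

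*(i) $2^{-M/4}+Cm^{1-\beta}$, if $T=\infty$;*

*(ii) $2^{-M/4}+Cm^{-\beta}\phi^{-1}\epsilon^{-\kappa-\sigma}$, if $T=T_\epsilon$, for any $\sigma>0$, with constants depending on $\sigma$;*

*(iii) $(C\eta\log^3(1/\epsilon))^{M/4}+Cm^{-\beta}\phi^{-1}\epsilon^{-\kappa}$, if $T=T_\epsilon$, $p\ne2+1/\beta$ and $\eta\log^3(1/\epsilon)\le c$.*

**Proposition 3.2.** *Let $\beta\ge1$, $n\ge2$ and $0<\epsilon\le c$. There are $P,P'\in\mathcal P$ such that every statistic $\check\xi$ of the observations on $\{1,\dots,n\}^N$ satisfies*
$$P(|\check\xi-\xi(P)|>c\epsilon)+P'(|\check\xi-\xi(P')|>c\epsilon)\ge c\max\big\{e^{-Cn^N\epsilon^{s_1}},\ \min(1,n^{-N\beta}\epsilon^{-s_2})\big\}.$$

## 4. Discussion

### 4.1. The impact of the spatial dependency

Consider the standard case $\tau=k=a=1$. Here $e(x)=(1+x)/\beta-1$ on $[0,p']$, so
$$s_1=\max\{3,\ 1+p',\ 2+(1+p')/\beta\}.$$
By Theorem 2, the rate $(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/3}$ is attainable **if and only if** $p\ge2$ and $\beta\ge2+1/(p-1)$.

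For the same rate, (H5) of [1], with $\varsigma_1=1$ and a power truncation level, requires $p>15/2$ and $\delta/N>15p/(2p-15)$. At $p=8$, it requires a mixing exponent above $120N$. The true threshold is $15N/7$.

For an example of the second regime, keep $\tau=k=a=1$ and take $p=3$, $\beta=3/2$. Then $s_1=11/3$ and $s_2=13/5$. The rate $\widehat{\mathbf n}^{-5/26}(\log\widehat{\mathbf n})^b$ is attainable exactly when $b>5/13$.

### 4.2. Why the estimator must change

Let $2<p<p_1<4+\nu$. Take independent sites, with $\Pr(U\le u)=u^\tau$ on $[0,1]$. Let $Y$ be independent of $U$, with $\Pr(Y>y)=y^{-p_1}$ for $y\ge1$. Conditions (A1)–(A4) hold for $a=1$ and every $\beta$. Put $\epsilon=h^k=(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/(\nu+2)}$ and $A=\widehat{\mathbf n}\phi(h)=\epsilon^{-2}\log\widehat{\mathbf n}$.

Fix $C'>0$. The full-sample sum $\sum K_{\mathbf i}\psi(Y_{\mathbf i}-\xi-C'\epsilon)$ has mean at least $-C'A\epsilon$ and variance $O(A)=o(A^2\epsilon^2)$. Call a site large if $U\le h$ and $Y>C''A\epsilon$, with $C''$ sufficiently large. Consider the event that a given site is the only large one and the other sites contribute at least $-2C'A\epsilon$. These events are disjoint, and on each of them the estimator of [1] exceeds $\xi+C'\epsilon$. By Chebyshev's inequality, their total probability is at least a constant times
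$$A(A\epsilon)^{-p_1}=\widehat{\mathbf n}^{-(p_1-2)/(\nu+2)+o(1)},$$
which is not summable. Thus Theorem 1 is false for that estimator. The obstruction is the classical one of [16].

## 5. Conclusions

We have replaced the series conditions of [1] by the sharp condition (3.1). For polynomial small-ball probabilities, we have also found the minimax almost complete exponent for all $p>1$ and $\beta>1$.

The results concern a known index, one curve and one level. The lower bounds are minimax statements, so the least favourable fields vary with the sample size. On the boundary $s_2=(\beta-1)s_1$, and in the exceptional cases of Theorem 2(ii) and (iii), we determine the exponent but not the logarithmic factor. Adaptive tuning in Theorem 2 is not addressed.

## Use of AI tools declaration

This article was written by an AI system.

## Appendix

We use two standard results. First, if $\alpha$ is the mixing coefficient between $\sigma(Z)$ and $\sigma(Z')$, then [17, Chapter 1]
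$$|\mathrm{Cov}(Z,Z')|\le4\alpha\|Z\|_\infty\|Z'\|_\infty,\qquad|\mathrm{Cov}(Z,Z')|\le C\alpha^{1-2/p}\|Z\|_p\|Z'\|_p\quad(p>2).\tag{A.1}$$
Second, the two error probabilities of any test between $P$ and $P'$ have sum at least $\frac12e^{-\mathrm{KL}(P,P')}$ [18, Chapter 2].

**Proof of Theorem 1.** The summand in (3.2) is at most $\min(\phi^{1/a},u_j)+\min(\phi,u_j^\rho)$. By (3.1), $\beta\rho>1$. Splitting each series where its two entries are equal gives
$$V\le1+C\phi^{1/a-(1+1/a)/\beta}+C\phi^{1-(1+1/\rho)/\beta}\le C.$$
Take $\epsilon=C(\log\widehat{\mathbf n}/(\widehat{\mathbf n}\phi))^{1/2}$, so that $\eta\le1$. Proposition 3.1(i) gives the bound $\widehat{\mathbf n}^{-2}+C(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{\beta-1}$. It is summable because $\beta>2$. □

**Proof of Theorem 2.** *Lower bounds.* Apply Proposition 3.2 with $n=\max_jn_j$, so that $n^N\asymp\widehat{\mathbf n}$. If $\epsilon_{\mathbf n}=o((\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/s_1})$, the exponential term is $\widehat{\mathbf n}^{-o(1)}$ and is not summable. The other term shows that every attainable rate tending to zero satisfies $\sum\widehat{\mathbf n}^{-\beta}\epsilon_{\mathbf n}^{-s_2}<\infty$. This proves the negative statements in (i)–(iii).

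For (iv), the class contains the class with $\beta=1$. For that class and a small fixed $\epsilon$, the lower bound is at least $c/\widehat{\mathbf n}$.

*Upper bounds.* Take $h=\epsilon^{1/k}$ and $T=T_\epsilon$, so that $\phi\asymp\epsilon^\nu$. Split the sum in (3.2) into dyadic ranges of $j$. The range around $j=\epsilon^{-(\nu+x)/\beta}$, $-\nu\le x\le p'$, contributes at most $C\epsilon^{-e(x)}$. The function $e$ increases on $[-\nu,0]$. It is piecewise linear, with slopes among $1/\beta$, $1/\beta-1$ and $1/\beta-\rho$. Hence
$$\eta^2\le Cm^{-1}\epsilon^{-s_1}\log(1/\epsilon).\tag{A.2}$$
If $e$ has no constant piece, the dyadic contributions form finitely many geometric progressions, and the logarithm can be omitted. Note also that $s_2\le s_1$, which justifies the remark on $\beta>2$ in (ii).

For (i), take $\epsilon=\widehat{\mathbf n}^{-r}$. For (ii), take $\epsilon=C(\log\widehat{\mathbf n}/\widehat{\mathbf n})^{1/s_1}$. With the logarithmic choice of $M$, eventually $\eta\le1$ in both cases. Proposition 3.1(ii) gives the bound
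$$\widehat{\mathbf n}^{-2}+C(\log\widehat{\mathbf n}/\widehat{\mathbf n})^\beta\epsilon^{-s_2-\sigma},$$
which is summable for small $\sigma$.

For (iii), suppose that the series converges. For large $\mathbf n$, the sector contains at least $c\widehat{\mathbf n}$ windows whose sizes lie in $[\widehat{\mathbf n},C\widehat{\mathbf n}]$. By monotonicity, $\widehat{\mathbf n}^{1-\beta}\epsilon_{\mathbf n}^{-s_2}$ is therefore bounded. Take $\epsilon=\epsilon_{\mathbf n}$ and $M$ fixed. Since $(\beta-1)s_1<s_2$, (A.2) gives $\eta\log^3(1/\epsilon)=O(\widehat{\mathbf n}^{-b})$ for some $b>0$ independent of $M$. If $M>8/b$, Proposition 3.1(iii) gives $O(\widehat{\mathbf n}^{-2}+\widehat{\mathbf n}^{-\beta}\epsilon_{\mathbf n}^{-s_2})$, which is summable. □

**Proof of Corollary 1.** By Theorem 2(iv), we may assume $\beta>1$. Both $\nu/a$ and $\nu/\rho$ lie in $[0,p']$, and
$$e(\nu/a)=\frac\nu a\Big(\frac{1+a}\beta-1\Big),\qquad e(\nu/\rho)=\nu\Big(\frac{1+1/\rho}\beta-1\Big).$$
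One of these is positive. Hence $s_1>\nu+2$, and Theorem 2(i) applies. □

**Proof of Proposition 3.1.** By (A2) and (A4), $t_0:=|\xi|+1\le C$. Put $I=\mathbb 1_{\{|U|\le h\}}$. Call a function $W$ of $(U,Y)$ *admissible* if
$$0\le W\le2t_0I\qquad\text{or}\qquad0\le W\le\min(|Y|,T_\epsilon)I.$$
Write $\mu=\mathbb EW$, and let $\overline W_D$ be the average over a finite set $D$. Put
$$g(u)=\max(-1,\min(u,1)),\qquad H(u)=ug(u)=\min(u^2,|u|).$$
We need four lemmas. The first uses the telescoping method of [17,19].

**Lemma 1.** *For admissible $W$, finite $D$ and $\lambda>0$,*
$$\mathbb EH\Big(\frac{\overline W_D-\mu}\lambda\Big)\le C\Big(\frac{\phi V}{\eta|D|\lambda^2}+\frac{\eta\phi\epsilon}\lambda\Big).$$

*Proof of Lemma 1.* Put $Z_{\mathbf i}=(W_{\mathbf i}-\mu)/(|D|\lambda)$ and $S=\sum_DZ_{\mathbf i}$. Then $\mathbb EH(S)=\sum_D\mathbb E[Z_{\mathbf i}g(S)]$.

Fix $\mathbf i$ and list $D$ as $\mathbf i_0=\mathbf i,\mathbf i_1,\dots$ by nondecreasing distance from $\mathbf i$. Then $d(\mathbf i,\mathbf i_j)\ge j^{1/N}/3$. Let $S_j=\sum_{j'\ge j}Z_{\mathbf i_{j'}}$, with empty sums equal to zero. With $J=\lfloor\eta^{-1}(\phi\epsilon^{p'})^{-1/\beta}\rfloor$, write
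$$g(S)=\sum_{j=0}^JG_j+g(S_{J+1}),\qquad G_j=g(S_j)-g(S_{j+1}),\qquad|G_j|\le|Z_{\mathbf i_j}|.$$
The term $j=0$ is controlled by $\mathbb EW^2\le C\phi T_\epsilon^{(2-p)_+}=C\phi\epsilon^{-(p'-2)_+}$.

For $j\ge1$, conditions (A1) and (A3) and the bound $\mu\le C\phi$ give
$$(|D|\lambda)^2|\mathbb EZ_{\mathbf i}G_j|\le C(\mathbb EI_{\mathbf i}I_{\mathbf i_j}+\phi^2)\le C\min(\phi^{1+1/a},\ \phi^2+j^{-\beta}).$$
If $p>2$, then (A.1) and $\mathbb EW^p\le C\phi$ also bound the left side by $C\phi^{2/p}j^{-\beta\rho}=C\phi u_j^\rho$. If $p\le2$, that bound is automatic. The summand in (3.2) is nonincreasing, so the terms $0\le j\le J$ contribute at most $C\phi V/(\eta|D|^2\lambda^2)$.

Finally, (A.1) gives
$$|D|\lambda\,|\mathbb EZ_{\mathbf i}g(S_{J+1})|\le CT_\epsilon(J+1)^{-\beta}\le C\eta\phi\epsilon.$$
Summing over $\mathbf i$ proves the lemma. □

A direct use of (2.1) costs the cardinality of $D$. The next lemma avoids this cost by expressing $H$, up to constants, through bounded statistics of small random subsamples. This is in the spirit of Bernoulli factories [20].

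**Lemma 2.** *Let $0\le W\le y$ and $\lambda>0$, and put $u=(\overline W_D-\mu)/\lambda$. Let $A\in\mathcal B(E)$, where $E$ is finite and $d(D,E)\ge\ell$. Then*
$$\mathbb E[H(u)\mathbb 1_A]\le C\Pr(A)\,\mathbb EH(u)+Cm^{-\beta}\frac y\lambda\Big(1+\frac\mu\lambda\Big).$$

*Proof of Lemma 2.* Given $\Theta>0$, draw a Poisson number of uniform sites of $D$, with mean $\Theta y$. Keep a draw at $\mathbf i$ with probability $W_{\mathbf i}/y$. Given the field, the number kept is Poisson with mean $\Theta\overline W_D$.

Let $f\in[-1,1]$ be a function of at most two independent counts of this kind and of further independent randomness. Once all the auxiliary randomness is fixed, $f$ depends only on the sites drawn. Hence (2.1) and (A.1) give
$$|\mathrm{Cov}(\mathbb E[f\mid\text{field}],\mathbb 1_A)|\le C\Theta y\,m^{-\beta}.\tag{A.3}$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\lambda\ge\mu$. Then
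$$H(u)\asymp\sum_{0\le j<j_0}2^j\min(4^{-j}u^2,1)+2^{j_0}H(2^{-j_0}u),\tag{A.4}$$
with absolute constants. For the lower bound on the right side, keep the term $j=\min(j_0,\lfloor\log_2\max(1,|u|)\rfloor)$. For the upper bound, sum the geometric series on either side of it.

For $j<j_0$, put $\lambda_j=2^j\lambda$, $b=\lceil\mu/\lambda_j\rceil$ and $\Theta=b/\lambda_j\le2\mu/\lambda_j^2$. Add to the count an independent Poisson variable with mean $b^2-b\mu/\lambda_j\ge0$. The total $\mathcal N$ has conditional mean $b^2+b2^{-j}u$. For $x>-b$, the function $F(x)=\Pr(\mathrm{Poisson}(b^2+bx)>b^2)$ satisfies
$$F'(x)=b\Pr(\mathrm{Poisson}(b^2)=b^2)\exp\{-b^2(x/b-\log(1+x/b))\}.$$
By Stirling's formula, $0\le F'\le1$, and $F'\ge c$ on $[-1/2,1/2]$. Thus $(F(x)-F(0))^2\asymp\min(x^2,1)$ for $x\ge-b$, uniformly in $b$.

Now $(F(2^{-j}u)-F(0))^2$ is the conditional mean of the product of two conditionally independent copies of $\mathbb 1_{\{\mathcal N>b^2\}}-F(0)$. By (A.3), its covariance with $\mathbb 1_A$ is at most $Cm^{-\beta}\mu y/(4^j\lambda^2)$ in absolute value.

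For the last term of (A.4), put $x=2^{-j_0}u\ge-1$. On this range $H(x)\asymp e^{-x}-1+x$. With $\Theta=1/(2^{j_0}\lambda)$, the quantity $e^{-x}$ is $e^{\Theta\mu}\le e$ times the conditional probability of a zero count. Apply (A.3) to it, and apply (A.1) site by site to the linear term. The covariance of $2^{j_0}(e^{-x}-1+x)$ with $\mathbb 1_A$ is then at most $Cm^{-\beta}y/\lambda$ in absolute value.

Substituting in (A.4), we obtain a variable comparable to $H(u)$ whose covariance with $\mathbb 1_A$ is at most $Cm^{-\beta}(y/\lambda)(1+\mu/\lambda)$. The lemma follows. □

**Lemma 3.** *Let $W\le y$ be admissible. Let $B$ be a block, and let $A$ be an event determined by the other blocks. For $x=z\phi\epsilon$ with $z>0$,*
$$\Pr(\{|\overline W_B-\mu|>x\}\cap A)\le C\eta(z^{-1}+z^{-2})\Pr(A)+Cm^{-\beta}\frac yx\Big(1+\Big(\frac\mu x\Big)^{\gamma-1}\Big).$$

*Proof of Lemma 3.* Put $J_0=\max(1,\mu/x)^{1/(\beta+1)}$. If $J_0>m$, the right side exceeds one, since $y\ge\mu$. Otherwise, partition $B$ into $J\asymp J_0$ equal cubes $D$ whose side $R$ is a power of two. Put
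$$u_D=\frac{\overline W_D-\mu}{Jx},\qquad S=\sum_Du_D=\frac{\overline W_B-\mu}x.$$
Let $S_D$ be the sum over the cubes that neither equal nor touch $D$. Then
$$H(S)=\sum_Du_D\,(g(S)-g(S_D))+\sum_Du_D\,g(S_D).$$
Since $|u|\min(|u'|,2)\le2H(u)+2H(u')$, the first sum is at most $4\cdot3^N\sum_DH(u_D)$.

The variable $g(S_D)\mathbb 1_A$ depends on sites at distance at least $R$ from $D$. Applying (A.1) site by site bounds the expectation of $\mathbb 1_A$ times the second sum by
$$C(y/x)R^{-N\beta}=C(y/x)J^\beta m^{-\beta}.$$
Lemmas 2 and 1, with $\lambda=Jx$ and $|D|=m/J$, now yield
$$\mathbb E[H(S)\mathbb 1_A]\le C\Big(\frac{\phi V}{\eta mx^2}+\frac{\eta\phi\epsilon}x\Big)\Pr(A)+Cm^{-\beta}\frac yx\Big(1+\frac\mu{Jx}+J^\beta\Big).$$
The choice of $J$ balances the last two terms. Since $V=\eta^2m\phi\epsilon^2$, and $H(S)\ge1$ when $|S|>1$, the lemma follows. □

**Lemma 4.** *Let $F_B$ be an event determined by block $B$. Suppose that $\eta_1\le1/8$ and that*
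$$\Pr(F_B\cap A)\le\eta_1\Pr(A)+\Delta$$
*for every $B$ and every $A$ determined by the other blocks. Then at least $M/2$ of the events $F_B$ occur with probability at most $(4\eta_1)^{M/4}+8\Delta$.*

*Proof of Lemma 4.* Let $S=\sum_B\mathbb 1_{F_B}$. We have
$$j\mathbb 1_{\{S\ge j\}}\le\sum_B\mathbb 1_{F_B}\mathbb 1_{\{S-\mathbb 1_{F_B}\ge j-1\}}.$$
For $j\ge M/4$, it follows that $\Pr(S\ge j)\le4\eta_1\Pr(S\ge j-1)+4\Delta$. Iterate from $j=\lceil M/2\rceil$ down to $j=\lceil M/4\rceil$. This takes at least $M/4$ steps. □

*End of the proof of Proposition 3.1.* For $2Lh^k\le r\le1$, put $t_\pm=\xi\pm r$ and $F_B=\{|\widehat\xi_B-\xi|>r\}$. If $|\widetilde\xi-\xi|>r$, then at least half of the events $F_B$ occur.

By (A2), $\mathbb E[I\,|Y-Y^{T_\epsilon}|]\le L\phi\epsilon$. By (A4) and the lower bound on the slopes of $\psi$,
$$\pm\mathbb E[K_{\mathbf 0}\psi(Y_{\mathbf 0}^{T_\epsilon}-t_\pm)]\le-cr\phi+L\phi\epsilon.\tag{A.5}$$
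The event $F_B$ does not occur if (2.2) is positive at $t_-$ and negative at $t_+$.

Let $f$ be any of the four variables $(Y^{T_\epsilon}-t)_+$ and $(Y^{T_\epsilon}-t)_-$, $t\in\{t_-,t_+\}$. For an integer $\Lambda\ge1$, put $\varrho=T_\epsilon^{1/\Lambda}$ and $y_l=2t_0\varrho^l$, $0\le l\le\Lambda$. Then $K(|U|/h)f$ is the sum of the layers
$$W^{(0)}=K(|U|/h)\min(f,y_0),\qquad W^{(l)}=K(|U|/h)\{\min(f,y_l)-\min(f,y_{l-1})\}.$$
Each layer is admissible and bounded by $y_l$. For $l\ge1$, it vanishes unless $|Y|>y_{l-1}/2$. Hence $\mathbb EW^{(l)}\le C\varrho^p\phi y_l^{1-p}$ for all $l$.

Choose $z_l>0$ and $r=C(h^k+\epsilon+\epsilon\sum_lz_l)$. In each case below $\sum z_l$ is bounded, so $r\le1$ for small $h$ and $\epsilon$. When $T=T_\epsilon$, (A.5) shows that $F_B$ can occur only if the block average of some layer differs from its mean by more than $z_l\phi\epsilon$. Since $y_l^{1-p}\ge c\epsilon$, Lemma 3 gives the inequality required in Lemma 4 with
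$$\eta_1=C\eta\sum_l(z_l^{-1}+z_l^{-2}),\qquad\Delta=C\varrho^pm^{-\beta}\phi^{-1}\sum_l(z_l^{-1}+z_l^{-2})d_l,$$
where
$$d_l=\epsilon^{-\gamma}y_l^{1-(p-1)(\gamma-1)}.$$
This is a geometric sequence with $d_0\asymp\epsilon^{-\gamma}$ and $d_\Lambda\asymp\epsilon^{-p'}$. Thus $\max_ld_l\asymp\epsilon^{-\kappa}$.

For (ii), fix $\Lambda\ge p'/\sigma$, so that $\varrho^p\le\epsilon^{-\sigma}$. Take all $z_l$ equal to a constant large enough that $\eta_1\le1/8$, and apply Lemma 4.

For (iii), take $\Lambda=\lceil\log_2T_\epsilon\rceil$, so that $\sqrt2\le\varrho\le2$. As $p\ne2+1/\beta$, the ratio of the sequence $(d_l)$ is bounded away from one. Take $z_l=\Lambda^{-1}+(d_l\epsilon^\kappa)^{1/4}$. Then
$$\sum_lz_l\le C,\qquad\eta_1\le C\eta\Lambda^3,\qquad\sum_l(z_l^{-1}+z_l^{-2})d_l\le C\epsilon^{-\kappa}.$$
Lemma 4 gives the claim.

For (i), the scores (2.2) with $T=\infty$ and $T=T_\epsilon$ differ by at most $m^{-1}\sum_BI_{\mathbf i}|Y_{\mathbf i}-Y_{\mathbf i}^{T_\epsilon}|$. By Markov's inequality, this exceeds $16L\phi\epsilon$ with probability at most $1/16$. Take $\Lambda=1$ and large constants $z_0,z_1$. Lemma 1 and (A.5) then give $\Pr(F_B)\le1/8$. By (2.1), Lemma 4 applies with $\eta_1=1/8$ and $\Delta=Lm^{1-\beta}$. □

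**Proof of Proposition 3.2.** All our fields have $\mathcal X_{\mathbf i}=\mathfrak z+U_{\mathbf i}\theta/\|\theta\|^2$, so the FSIR structure holds. Let $\mathsf F$ be the law on $[0,1]$ with $\mathsf F([0,u])=u^\tau$. For $y\in[1,T_\epsilon]$, put
$$h=\epsilon^{1/k},\quad\phi=\epsilon^\nu,\quad\zeta(u)=(1-(u/h)^k)_+,\quad w=\phi y^{-p},\quad\omega=\epsilon y^{p-1}/9\le1/9.$$
For $|\vartheta|\le1$, let $Q_\vartheta$ be the law with $U\sim\mathsf F$, $Y\in\{0,y\}$ and
$$\Pr(Y=y\mid U=u)=y^{-p}(1+\vartheta\zeta(u))/2.$$
It satisfies (A2). Moreover, $dQ_\vartheta/dQ_0=1+\vartheta\mathsf g$, where $|\mathsf g|\le1$, $\int\mathsf g\,dQ_0=0$ and $\int|\mathsf g|\,dQ_0\le w$.

The expectile of $y\cdot\mathrm{Bernoulli}(\pi)$ is $yq\pi/(q\pi+(1-q)(1-\pi))$, whose derivative in $\pi$ is of order $y$. Hence (A4) holds for $0\le\vartheta\le\omega$. If also $\vartheta\ge c\omega$, the targets under $Q_\vartheta$ and $Q_0$ differ by at least a constant times $\epsilon$. It therefore suffices to bound from below the error of tests between fields with these marginals.

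A *covering of side $r$ and intensity $\pi\le1$* is defined as follows. Each $\mathbf j\in\mathbb Z^N$ is independently a germ with probability $\pi r^{-N}$, and a germ covers $\mathbf j+\{0,\dots,r-1\}^N$. A site is covered with probability in $[\pi/2,\pi]$. A given cube of side at most $r/2$ is entirely covered with probability at least $c\pi$.

*Step 1: independent sites.* The independent fields with marginals $Q_\omega$ and $Q_0$ belong to $\mathcal P$. Their divergence on the window is at most $n^N\omega^2w\le n^N\phi\epsilon^2y^{p-2}$. Taking $y=1$ and $y=T_\epsilon$ gives the exponential bound with exponents $\nu+2$ and $\nu+p'$, as in [11,12].

*Step 2: local clusters.* Fix $x\in[0,p']$ and put
$$y=\epsilon^{-x/p},\quad r=\lceil w^{-1/(N\beta)}\rceil,\quad\chi=\min(\phi^{1+1/a},\phi^2+w,wy^2),\quad f=\frac\chi{wy^2},\quad w'=\min(w,\phi^{1+1/a}).$$
Then $w\le f\le1$, $\chi\le\phi^2+w'$ and $\chi r^N/\phi\asymp\epsilon^{-e(x)}$. Put $b=\zeta/\int\zeta\,d\mathsf F$, so that $b\le C/\phi$.

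For a small constant $c_1$, take two independent coverings. The first has side $r$ and intensity $c_1w/f$. The second has side $2r$ and intensity $c_1w'$. Each germ of the first carries an independent label, equal to $y$ with probability $(1+\vartheta)/2$ and to $0$ otherwise. Here $\vartheta\in\{0,\omega\}$. There are three kinds of sites, and the draws below are independent.

- A site in the second covering is a *decoy*. It has $U\sim b\,d\mathsf F$ and $Y=0$.
- Any other site in the first covering is *active* with probability $f$. It then has $U\sim b\,d\mathsf F$, and $Y$ is the label of the lexicographically first germ covering it.
- All remaining sites are *ordinary* and have law $R$.

Let $\pi_1\asymp c_1w$ and $\pi_2\le c_1w$ be the probabilities of being active and of being a decoy. Define $R$ by
$$(1-\pi_1-\pi_2)R=Q_0-(b\,d\mathsf F)\otimes\big\{\tfrac{\pi_1}2\delta_y+(\tfrac{\pi_1}2+\pi_2)\delta_0\big\}.$$
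For small $c_1$, this is a probability measure with $Q_0/2\le R\le2Q_0$. The field is stationary. Its marginal is $Q_{\vartheta'}$, where $c\vartheta\le\vartheta'\le\vartheta$.

To check (A1), note that sets at distance at least $2r$ are independent. For closer sets, let $E$ be the smaller one. Outside an event of probability at most $2w|E|$, its sites equal their own $R$-distributed draws, which are independent of $\mathcal B(E')$. Thus $\alpha\le Cw|E|\le C|E|\,d(E,E')^{-N\beta}$.

To check (A3), take two sites at distance $d\ge1$. Both are active with probability at most $wf$, and at most $w^2$ if $d\ge r$. If $d<r$, both are decoys with probability at least $cw'$. Since $wb\le C$ and $wf,w'\le\phi^{1+1/a}$, the density $\mathsf p$ of $(U_{\mathbf i},U_{\mathbf j})$ relative to $\mathsf F\otimes\mathsf F$ satisfies
$$c+cw'b(u)b(u')\mathbb 1_{\{d<r\}}\le\mathsf p(u,u')\le C+C\phi^{1+1/a}b(u)b(u').$$
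We also have $wyb\le C$ and $wfy^2=\chi\le\phi^2+w'$. Hence the measure $\mathbb E[Y_{\mathbf i}Y_{\mathbf j};U_{\mathbf i}\in du,U_{\mathbf j}\in du']$ has density at most
$$C+w'b(u)b(u')\mathbb 1_{\{d<r\}}\le C\mathsf p(u,u').$$
This is the first part of (A3). For $h'\le1$, the upper bound on $\mathsf p$ bounds the joint small-ball probability by
$$C\phi(h')^2+C\phi^{1+1/a}\min(1,\phi(h')/\phi)^2\le C\phi(h')^{1+1/a}.$$
So both fields belong to $\mathcal P$.

The two fields differ only in their labels. The expected number of labelled germs whose cubes meet the window is at most $C(1+n^Nw/(fr^N))$. Each label contributes at most $\omega^2$ to the divergence. Since $\omega^2w/f\le\epsilon^2\phi^2/\chi$, the divergence is at most
$$C+Cn^N\epsilon^2\phi^2/(\chi r^N)\le C+Cn^N\epsilon^{\nu+2+e(x)}.$$
Maximizing $e(x)$ and using Step 1 gives the exponential term with exponent $s_1$.

*Step 3: rare regions.* We build large regions in which the law is shifted. The shift is compensated on small spots, which the window can miss. Put
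$$\pi=\min\{1,\ n^{-N\beta}w^{-1}\omega^{-\gamma}\},\qquad r=\lceil n\omega^{1/(N(\beta+1))}\rceil\le n.$$
Let $\mathsf b_{\mathbf i}$ be the indicator of a covering of side $2n$ and intensity $\pi$. Let $\mathsf c_{\mathbf i}$ be the indicator of an independent covering of side $r$ and intensity $(r/n)^N$. Then $\bar{\mathsf c}:=\mathbb E\mathsf c_{\mathbf i}\ge\omega^{1/(\beta+1)}/2$. Define
$$\vartheta_{\mathbf i}=\omega\,\mathsf b_{\mathbf i}(1-\mathsf c_{\mathbf i}/\bar{\mathsf c}).$$
We have $|\vartheta_{\mathbf i}|\le2\omega^{\beta/(\beta+1)}\le1$, and
$$\mathbb E[\vartheta_{\mathbf i}\mid\mathsf b]=0,\qquad\mathbb E|\vartheta_{\mathbf i}|\le2\pi\omega,\qquad\mathbb E\vartheta_{\mathbf i}^2\le2\pi\omega^\gamma.\tag{A.6}$$
Given the two coverings, let the sites be independent with laws $Q_{\vartheta_{\mathbf i}}$. The field is stationary with marginal $Q_0$. The $U_{\mathbf i}$ are independent, and $\mathbb E[Y_{\mathbf i}Y_{\mathbf j}\mid U_{\mathbf i},U_{\mathbf j}]\le1$. It remains to check (A1).

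Let $|E|\le|E'|$ and $d=d(E,E')$. If the two sets are conditionally independent given a $\sigma$-field $\mathcal G$, then
$$\alpha(\mathcal B(E),\mathcal B(E'))\le\mathbb E\big\|\mathrm{Law}((U_{\mathbf i},Y_{\mathbf i})_{\mathbf i\in E}\mid\mathcal G)-Q_0^{\otimes E}\big\|_1.\tag{A.7}$$
For $d\ge2n$, the sets are independent.

For $d<r$, condition on both coverings. We have $d<n\omega^{1/(N(\beta+1))}$, so (A.6) and (A.7) give
$$\alpha\le2|E|w\pi\omega\le2|E|n^{-N\beta}\omega^{-\beta/(\beta+1)}\le2|E|d^{-N\beta}.$$

For $r\le d<2n$, condition on $\mathsf b$ only. For deterministic $(\vartheta_{\mathbf i})$, put $\Sigma=w\sum_E\vartheta_{\mathbf i}^2$. In $L^1(Q_0^{\otimes E})$,
$$\Big\|\prod_E(1+\vartheta_{\mathbf i}\mathsf g_{\mathbf i})-1-\sum_E\vartheta_{\mathbf i}\mathsf g_{\mathbf i}\Big\|_1\le3\Sigma.$$
Indeed, if $\Sigma\le1$, orthogonality bounds the squared $L^2$ norm by $e^\Sigma-1-\Sigma\le\Sigma^2$. If $\Sigma>1$, the triangle inequality gives the bound $2+\sqrt\Sigma$. By (A.6), the linear term vanishes when we average over $\mathsf c$. Hence (A.7) yields
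$$\alpha\le6|E|w\pi\omega^\gamma\le6|E|n^{-N\beta}\le C|E|d^{-N\beta}.$$
The field therefore belongs to $\mathcal P$.

The first covering contains the whole window with probability at least $c\pi$. The second misses the window with probability at least $(1-n^{-N})^{(2n)^N}\ge c$. When both events occur, $\vartheta_{\mathbf i}=\omega$ throughout the window. The law of the observations thus dominates $c\pi$ times the product law with marginal $Q_\omega$. The two errors of any test between these fields consequently have sum at least $c\pi$.

Finally, $w\omega^\gamma\le\epsilon^{\nu+\gamma}$ for $y=1$, and $w\omega^\gamma\le\epsilon^{\nu+p'}$ for $y=T_\epsilon$. The better choice gives $\pi\ge\min(1,n^{-N\beta}\epsilon^{-s_2})$. Choosing the pair from Steps 1–3 with the largest bound completes the proof. □
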